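\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\DeclareMathOperator{\Dom}{dom}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\{0,1\}^*}
\newcommand{\XI}{\{0,1\}^\infty}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{The Tsallis relative entropy of\\
a relativized universal probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $m$ be a universal probability, and let $m^A$ be one relative to an oracle $A$. We show that the relative entropies of $m^A$ with respect to $m$ are governed by the number $\rho(A)=\liminf_s K^A(s)/K(s)$, where $K$ is program-size complexity. For every $A$ and every $q>1$, the Tsallis relative entropy of order $q$ converges if $1-1/q<\rho(A)$ and diverges if $1-1/q>\rho(A)$. We identify $\rho(A)$ as a degree of randomness by extending Nies's theorem on lowness to partial randomness: for computable $T\in(0,1]$, every random sequence is weakly Chaitin $T$-random relative to $A$ if and only if $K^A(s)\ge TK(s)-O(1)$. For recursively enumerable $A$ it suffices to test Chaitin's $\Omega$. Every number in $[0,1]$ is a value of $\rho$. As a consequence, Levin's self-information of $A$ is finite if $\rho(A)>1/2$ and infinite if $\rho(A)<1/2$, and both cases occur at $1/2$. In particular, lowness for dimension implies finite self-information, and the converse fails.
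\end{abstract}

\section{Introduction}

In algorithmic information theory, the information in a finite binary string $s$ is measured by its \textit{program-size complexity} $K(s)$, or equivalently by the weight $m(s)$ which a \textit{universal probability} gives to it. If programs may consult an infinite sequence $A$ as an oracle, these quantities become $K^A(s)$ and $m^A(s)$. The discrepancy between $m^A$ and $m$ expresses how useful $A$ is for data compression.

Tadaki \cite{T08} brought the Shannon and Tsallis entropies to bear on $m$. He proved that its Shannon entropy is infinite, that $\sum_s m(s)^q$ is finite exactly for $q\ge1$, and that for computable $q\ge 1$ this sum has \textit{degree of randomness} at least $1/q$. A time-bounded variant was studied in \cite{TSMA09}. The point of divergence is $q=1$ for $m^A$ as well, whatever $A$ is. For the \textit{relative} entropy of $m^A$ with respect to $m$, however, the point of divergence depends on $A$, and it turns out to be determined by a degree of randomness.

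This connects three classes of weak oracles. First, $A$ is \textit{low for $K$} if $m^A/m$ is bounded. Nies \cite{N05} proved that this holds exactly when every random sequence stays random relative to $A$, and that these oracles are closed under join. Second, $A$ has \textit{finite self-information} if $I(A:A)<\infty$, where $I$ is Levin's mutual information of infinite sequences \cite{L74}. Answering a question of Levin, Hirschfeldt and Weber \cite{HW12} showed that this class is strictly larger than the first, and Herbert \cite{H13} showed that it contains a perfect set. Third, $A$ is \textit{low for dimension} if it changes the effective Hausdorff dimension of no sequence. Lempp, Miller, Ng, Turetsky, and Weber \cite{LMNTW14} proved that this is equivalent to $K^A(s)/K(s)\to1$. The constructions of \cite{HW12,H13} can be adapted to produce members of either of the last two classes, but we know of no earlier implication between these classes.

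In this paper we put $\rho(A)=\liminf_s K^A(s)/K(s)$ and prove the following.
(i) For every $A$ and every real $q>1$, the Tsallis relative entropy $D_q(m^A\|m)$ converges if $1-1/q<\rho(A)$ and diverges if $1-1/q>\rho(A)$. For the Shannon relative entropy, the threshold is exponential compression.
(ii) For computable $T\in(0,1]$, every random sequence is weakly Chaitin $T$-random relative to $A$ if and only if $K^A(s)\ge TK(s)-O(1)$. The case $T=1$ is Nies's theorem. Hence $\rho(A)$ is the least dimension, relative to $A$, of a random sequence. If $A$ is recursively enumerable, this minimum is attained by $\Omega$.
(iii) Every number in $[0,1]$ is a value of $\rho$. Its values on recursively enumerable sets are exactly the numbers in $[0,1]$ which are left-computable relative to $\emptyset''$.
(iv) There are two recursively enumerable sets with $\rho=1$ which together compute the halting problem.
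(v) The threshold for finite self-information is $\rho(A)=1/2$. Thus lowness for dimension implies finite self-information, and the converse fails even for recursively enumerable sets.

\section{Preliminaries}

We write $\N$ and $\N^+$ for the nonnegative and the positive integers, $\X$ and $\XI$ for the finite and the infinite binary strings, and $\log$ for $\log_2$. Finite strings are identified with natural numbers in length-lexicographic order, and limits over $s$ refer to this order. Subsets of $\N$ are identified with their characteristic sequences, and reals in $[0,1)$ with their binary expansions. The length of $s$ is $\abs{s}$, and $\alpha_n$ consists of the first $n$ bits of $\alpha\in\XI$. We abbreviate ``recursively enumerable'' to ``r.e.'' The halting problem relative to $A$ is $A'$, and $A\oplus B$ is the join of $A$ and $B$. A real is \textit{left-computable relative to $A$} if the set of rationals below it is r.e.\ in $A$. For a fixed computable real $T$, the function $n\mapsto\lfloor Tn\rfloor$ is recursive, as one sees by treating rational and irrational $T$ separately.

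The set of infinite extensions of $w\in\X$ is $[w]$, and $\mu$ is the uniform measure on $\XI$. A \textit{$\Pi^0_1$ class} is the complement of $\bigcup_{w\in W}[w]$ for an r.e.\ set $W$. For such a class $P$, the set of $w$ with $[w]\cap P=\emptyset$ is r.e., by compactness.

\subsection{Algorithmic information theory}

The facts in this subsection can be found in \cite{C75,DH10,N09}. An \textit{oracle computer} is an oracle machine whose domain is prefix-free for each oracle. We fix an oracle computer $U$ which simulates every other one with an additive overhead independent of the oracle, and set
\[
K^A(s)=\min\{\abs{p}\mid U^A(p)=s\}.
\]
The empty oracle is omitted from the notation. We have $1\le K^A(s)\le K(s)+O(1)$ and $K^A(s)\to\infty$. For $n\in\N^+$,
\begin{equation}\label{Kn}
2^{K(n)}=O\bigl(n\log^2(n+1)\bigr).
\end{equation}
The complexity of pairs and conditional complexity satisfy
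\begin{equation}\label{sym}
K(s,t)=K(s)+K(t\mid s,K(s))+O(1).
\end{equation}

A \textit{semi-measure} is a function $r\colon\X\to[0,1]$ with sum at most $1$. It is \textit{lower-computable} if it has a recursive approximation from below. A \textit{universal probability relative to $A$} is a semi-measure which is lower-computable relative to $A$ and dominates every other such semi-measure up to a constant factor. The symbols $m^A$ and $m$ denote arbitrary universal probabilities relative to $A$ and to $\emptyset$. By the \textit{coding theorem}, $2^{-K^A(s)}$ is a universal probability relative to $A$. In particular, if the semi-measures $r_u$ are lower-computable uniformly in $u\in\X$, then the coding theorem applied to $\sum_u2^{-K(u)}r_u$ gives
\begin{equation}\label{coding}
K(s)\le K(u)-\log r_u(s)+O(1).
\end{equation}
The \textit{Kraft--Chaitin algorithm} receives lengths $l_1,l_2,\dotsc$ one at a time. It answers each with a string of that length, incomparable with all earlier answers, provided that the lengths received so far satisfy $\sum_i2^{-l_i}\le1$.

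\begin{definition}[after Tadaki \cite{T02}]
Let $T\in[0,1]$. A sequence $\alpha\in\XI$ is \textit{weakly Chaitin $T$-random relative to $A$} if $K^A(\alpha_n)\ge Tn-O(1)$.
\end{definition}

The supremum of these $T$ is
\[
\dim^A(\alpha)=\liminf_{n\to\infty}K^A(\alpha_n)/n,
\]
the \textit{effective Hausdorff dimension} of $\alpha$ relative to $A$. We call $\alpha$ \textit{random} if $K(\alpha_n)\ge n-O(1)$; this is Martin-L\"of randomness. Let $\Omega^A=\sum_{p\in\Dom U^A}2^{-\abs{p}}$. Chaitin's number $\Omega=\Omega^\emptyset$ is random. There is a nonempty $\Pi^0_1$ class all of whose members are random, and every $\Pi^0_1$ class with a random member has positive measure.

\begin{definition}[compression rate of an oracle]
For $A\subseteq\N$, let
\[
\rho(A)=\liminf_{s\to\infty}\frac{K^A(s)}{K(s)}\in[0,1].
\]
\end{definition}

Equivalently, $\rho(A)$ is the supremum of the $T\in[0,1]$ such that $K^A(s)\ge TK(s)-O(1)$.

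\subsection{Recursively enumerable oracles}\label{stages}

A \textit{computation} is a triple $(p,s,\tau)$ of strings such that $U$, with input $p$ and any oracle extending $\tau$, outputs $s$, and $\abs{\tau}$ is the least number exceeding all queried positions. Its \textit{weight} is $2^{-\abs{p}}$. It is \textit{true} for $A$ if $\tau$ is a prefix of $A$. The true computations have total weight at most $1$.

Suppose that $A$ is enumerated in stages, and let $A[t]$ be the finite set enumerated before stage $t$. A computation is \textit{alive} at stage $t$ if $\tau$ is a prefix of $A[t]$, and $\abs{p}$, $\abs{\tau}$, and the running time are at most $t$. The computations alive at a stage form a finite, effectively given set of total weight at most $1$. A new element $x$ of $A$ \textit{kills} the alive computations with $\abs{\tau}>x$, and these are never alive again. Their total weight is the \textit{cost} of $x$ at that stage. Each true computation is alive from some stage on, and any other computation which is ever alive is eventually killed.

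\section{The relative entropies of a relativized universal probability}

We extend the Tsallis relative entropy \cite{Ts98} to semi-measures by the device used in \cite{T08} for the Tsallis entropy. For positive semi-measures $r,r'$ and a real $q>0$ with $q\ne1$, let
\[
D_q(r\|r')=\frac{1}{q-1}\sum_{s\in\X}\bigl\{r(s)^qr'(s)^{1-q}-r(s)\bigr\}.
\]
The termwise limit as $q\to1$ is the Shannon relative entropy
\[
D_1(r\|r')=\sum_{s\in\X}r(s)\ln\frac{r(s)}{r'(s)}.
\]
For $0<q<1$ the series always converges, by H\"older's inequality. For $q>1$, $D_q(m^A\|m)$ converges if and only if the \textit{relative power sum}
\[
Z_q(A)=\sum_{s\in\X}2^{(q-1)K(s)-qK^A(s)}
\]
is finite. Since $K(s)-K^A(s)$ is bounded below, $D_1(m^A\|m)$ converges if and only if
\begin{equation}\label{E}
\sum_{s\in\X}2^{-K^A(s)}\max\{0,K(s)-K^A(s)\}<\infty.
\end{equation}
Thus convergence does not depend on the choice of $m^A$ and $m$, and convergence at one order implies convergence at all smaller orders. We call
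\[
q(A)=\sup\{q>0\mid D_q(m^A\|m)\text{ converges}\}\in[1,\infty]
\]
the \textit{critical order} of $A$.

In this section we show that these series are controlled by their largest terms. The reason is that many strings which $A$ compresses can be packed into a single string which $A$ compresses. We group programs according to the bits of $\Omega^A$, as is done for the standard descriptions of algorithmic statistics \cite{VS17}.

\begin{lemma}\label{layers}
For every $A$ there are a partition of $\X$ into possibly empty sets $S_1,S_2,\dotsc$ and strings $\sigma_1,\sigma_2,\dotsc$ such that, with constants independent of $A$, $j$, and $s$,
\begin{enumerate}
\item $\sum_{s\in S_j}2^{-K^A(s)}\le2^{1-j}$;
\item $K^A(\sigma_j)\le j+K(j)+O(1)$;
\item $K(s)-K^A(s)\le K(\sigma_j)-j+O(1)$ for $s\in S_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Enumerate the infinite set $\Dom U^A$ without repetition as $p_1,p_2,\dotsc$, uniformly in $A$. For $j\in\N$, let $a_j$ be the largest integer with $a_j2^{-j}<\Omega^A$. Then $0\le a_j<2^j$, and $a_{j-1}=\lfloor a_j/2\rfloor$ for $j\ge1$. Let $t_j$ be the least $t\in\N$ such that $\sum_{i\le t}2^{-\abs{p_i}}\ge a_j2^{-j}$. The sequence $t_j$ is nondecreasing and unbounded, and $t_0=0$. Hence the finite sets
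\[
L_j=\{p_i\mid t_{j-1}<i\le t_j\}\qquad(j\ge1)
\]
partition $\Dom U^A$, and
\[
\sum_{p\in L_j}2^{-\abs{p}}\le\Omega^A-a_{j-1}2^{1-j}\le2^{1-j}.
\]
Choose a shortest $U^A$-program for each $s$, and put $s$ in $S_j$ if this program lies in $L_j$. This gives (i).

Let $\sigma_j$ encode $j$ together with the finite set of pairs $(p,U^A(p))$ with $p\in L_j$. With oracle $A$ it can be computed from $j$ and the $j$-bit number $a_j$. This gives (ii).

Suppose that a string $u$ encodes a number $j$ and a finite set $L$ of pairs $(p,s)$ with $\sum_{(p,s)\in L}2^{-\abs{p}}\le2^{1-j}$. Put
\[
r_u(s)=\sum_{p\colon(p,s)\in L}2^{j-1-\abs{p}}.
\]
For all other $u$, put $r_u=0$. These semi-measures are uniformly computable without an oracle. For $s\in S_j$ we have $r_{\sigma_j}(s)\ge2^{j-1-K^A(s)}$, so \eqref{coding} gives (iii).
\end{proof}

\begin{theorem}\label{power}
Let $q>1$ be a real number. For $A\subseteq\N$, put $G(s)=(q-1)K(s)-qK^A(s)$. Then
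\begin{align*}
\sup_sG(s)&\le\log Z_q(A)\\
&\le\sup_s\bigl\{G(s)+2q\log K^A(s)\bigr\}+O(1),
\end{align*}
where the value $\infty$ is allowed and the constant depends on $q$ but not on $A$.
\end{theorem}

\begin{proof}
The first inequality holds since $Z_q(A)=\sum_s2^{G(s)}$. For the second, let $M$ be the supremum on the right, and assume that it is finite. By Lemma~\ref{layers} (i) and (iii),
\begin{align}
Z_q(A)&=\sum_{j\ge1}\sum_{s\in S_j}2^{-K^A(s)}\,2^{(q-1)(K(s)-K^A(s))}\notag\\
&\le O(1)\sum_{j\ge1}2^{(q-1)K(\sigma_j)-qj}.\label{Zbound}
\end{align}
The function $\phi(x)=x-2\log x$ satisfies $\phi(x)\le\phi(y)+2$ whenever $1\le x\le y$. By the definition of $M$ and Lemma~\ref{layers}~(ii),
\begin{align*}
(q-1)K(\sigma_j)&\le M+q\,\phi(K^A(\sigma_j))\\
&\le M+q\bigl(j+K(j)-2\log j\bigr)+O(1).
\end{align*}
Substituting this in \eqref{Zbound} and using \eqref{Kn}, we obtain
\[
Z_q(A)\le O(1)\,2^M\sum_{j\ge1}\left(\frac{\log^2(j+1)}{j}\right)^q.
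\]
The last series converges because $q>1$.
\end{proof}

\begin{corollary}\label{critical}
Let $A\subseteq\N$, let $q>1$, and put $T=1-1/q$.
\begin{enumerate}
\item If $D_q(m^A\|m)$ converges, then $K^A(s)-TK(s)\to\infty$.
\item If $TK(s)\le K^A(s)-2\log K^A(s)+O(1)$, then $D_q(m^A\|m)$ converges.
\end{enumerate}
Consequently, with the convention $1/0=\infty$,
\[
q(A)=\frac{1}{1-\rho(A)}.
\]
\end{corollary}

\begin{proof}
We have $G(s)=q(TK(s)-K^A(s))$. The terms of a convergent series tend to zero, which gives (i), and Theorem~\ref{power} gives (ii). If $T>\rho(A)$, the conclusion of (i) fails. If $T<T'<\rho(A)$, then $TK(s)\le(T/T')K^A(s)+O(1)$, so the hypothesis of (ii) holds.
\end{proof}

The same lemma applies to the Shannon relative entropy. Although both $m^A$ and $m$ have infinite Shannon entropy, their relative entropy is finite unless $A$ compresses some strings almost exponentially.

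\begin{theorem}\label{shannon}
Let $A\subseteq\N$.
\begin{enumerate}
\item If $D_1(m^A\|m)$ converges, then $K(s)\,2^{-K^A(s)}\to0$.
\item If $K(s)\,2^{-K^A(s)}=O(K^A(s)^{-3})$, then $D_1(m^A\|m)$ converges.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The terms of \eqref{E} tend to zero, and so does $K^A(s)2^{-K^A(s)}$.

(ii) For $1\le x\le y$ we have $2^x/x^3=O(2^y/y^3)$. The hypothesis and Lemma~\ref{layers} (ii) therefore give $K(\sigma_j)=O(2^{j+K(j)}/j^3)$. By Lemma~\ref{layers} (i) and (iii), the sum in \eqref{E} is at most
\[
\sum_{j\ge1}2^{1-j}\bigl(K(\sigma_j)+O(1)\bigr)\le O(1)\sum_{j\ge1}\frac{2^{K(j)}}{j^3},
\]
which is finite by \eqref{Kn}.
\end{proof}

\section{The degree of randomness relative to an oracle}

In this section we show that $\rho(A)$ is the degree of randomness which random sequences are guaranteed to keep relative to $A$. The main step is to place a nearly shortest description of each string on a given class of random sequences. Repeating a Kraft--Chaitin request until its answer avoids a forbidden open set is an idea used by Barmpalias and Lewis-Pye \cite{BL19}. What matters here is that a shortest program needs only boundedly many repetitions.

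\begin{lemma}\label{embed}
Let $P$ be a $\Pi^0_1$ class with $\mu(P)>0$. There are constants $b,c\in\N$ and a partial recursive function $\Phi$ such that, for every $s\in\X$, there is $j\le c$ for which $w=\Phi(s,K(s),j)$ is defined and satisfies
\[
\abs{w}=K(s)+b,\qquad[w]\cap P\ne\emptyset.
\]
\end{lemma}

\begin{proof}
Choose $b$ with $2^{-b}\le\mu(P)$. When a program $p$ appears in $\Dom U$, request a string of length $\abs{p}+b$ from the Kraft--Chaitin algorithm and assign it to $p$. Whenever the string $w$ currently assigned to $p$ is found to satisfy $[w]\cap P=\emptyset$, discard it and request another of the same length for $p$.

The cylinders of the discarded strings are disjoint and miss $P$, so their total measure is at most $1-\mu(P)$. At any moment each program has at most one other request, and these contribute at most $\sum_p2^{-\abs{p}-b}\le\mu(P)$. Hence every request is answered.

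Let $r(s)$ be the sum of $2^{-\abs{w}}$ over all strings $w$ ever assigned to programs for $s$. This is a lower-computable semi-measure, so $r(s)=O(2^{-K(s)})$. Each string assigned to a shortest program for $s$ contributes $2^{-K(s)-b}$ to $r(s)$. Such a program thus receives at most $c$ strings, for a constant $c$. The last of them is never discarded, so its cylinder meets $P$. Let $\Phi(s,n,j)$ be the $j$th string assigned to the first program of length $n$ found to output $s$.
\end{proof}

Theorem~\ref{partial} below is the theorem of Nies \cite{N05} when $T=1$. The passage from all random sequences to one $\Pi^0_1$ class follows Kjos-Hanssen \cite{KH07}.

\begin{theorem}\label{partial}
Let $A\subseteq\N$, and let $T\in(0,1]$ be computable. Then the following are equivalent.
\begin{enumerate}
\item $K^A(s)\ge TK(s)-O(1)$.
\item Every random sequence is weakly Chaitin $T$-random relative to $A$.
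\end{enumerate}
Moreover, if (i) fails and $P_0$ is a nonempty $\Pi^0_1$ class of random sequences, then the members of $P_0$ which are weakly Chaitin $T$-random relative to $A$ form a meager subset of $P_0$.
\end{theorem}

\begin{proof}
Applying (i) to the prefixes of a random sequence gives (ii). By the Baire category theorem, the converse follows from the last assertion, whose contrapositive we now prove.

For $e\in\N$, consider the closed set
\[
F_e=\{\alpha\in P_0\mid\forall n\;\;K^A(\alpha_n)\ge Tn-e\}.
\]
Suppose that $\bigcup_eF_e$ is not meager in $P_0$. Then some $F_e$ includes a nonempty set $P=P_0\cap[v]$. This is a $\Pi^0_1$ class with a random member, so $\mu(P)>0$.

Let $s\in\X$, and put $d=K(s)-\lfloor K^A(s)/T\rfloor$. It suffices to bound $d$ from above, so assume $d\ge1$. Take $j$ and $w$ from Lemma~\ref{embed} for $P$ and $s$. Since $w$ is a prefix of a member of $F_e$,
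\begin{equation}\label{lower}
K^A(w)\ge TK(s)-e\ge K^A(s)+T(d-1)-e.
\end{equation}
On the other hand, let $p$ be a shortest $U^A$-program for $s$. With oracle $A$, from $p$, $d$, and $j$ we can compute $s$, then $K(s)=\lfloor\abs{p}/T\rfloor+d$, and then $w$. Since $j$ is bounded,
\begin{equation}\label{upper}
K^A(w)\le K^A(s)+2\log d+O(1).
\end{equation}
By \eqref{lower} and \eqref{upper}, $Td\le2\log d+O(1)$ with a constant independent of $s$. Hence $d$ is bounded, and (i) holds.
\end{proof}

For an r.e.\ oracle, the single sequence $\Omega$ serves as a test, and the linear function $Tn$ can be replaced by a much more general one. The case $f(n)=n$ of Theorem~\ref{omega} is known from the work of Hirschfeldt, Nies, and Stephan \cite{HNS07}. Our proof combines their way of paying for oracle computations with the waiting argument of Ku\v{c}era and Slaman \cite{KS01}.

\begin{theorem}\label{omega}
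Let $A$ be r.e. Let $f\colon\N\to\N$ be an unbounded total recursive function with $f(n)\le f(n+1)\le f(n)+1$ for all $n$. Then the following are equivalent.
\begin{enumerate}
\item $K^A(s)\ge f(K(s))-O(1)$.
\item $K^A(\Omega_n)\ge f(n)-O(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\Omega$ is random, (i) implies (ii). Assume (ii). For $k\ge f(0)$, let $h(k)$ be the least $n$ with $f(n)=k$. Let $\omega[t]$ be a recursive increasing sequence of nonnegative rationals converging to $\Omega$. List effectively and without repetition the computations $z_1,z_2,\dotsc$ which are ever alive for $A$.

For an integer $d>f(0)$, run the following procedure, which uses no oracle. Round $i$ deals with $z_i=(p,s,\tau)$. It starts at a stage $t_i$, the first stage after the previous round by which $z_i$ has become alive. Put $n=h(\abs{p}+d)$. The round ends at the first stage $t\ge t_i$ by which either $z_i$ has been killed or $\omega[t]-\omega[t_i]\ge2^{-n}$. In the latter case we credit $2^{-n}$ to $s$. The rounds do not overlap, so the credits total at most $\Omega$ and define a lower-computable semi-measure.

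Suppose that round $i$ starts and never ends. Then $z_i$ is true, and
\[
\omega[t_i]\le\Omega\le\omega[t_i]+2^{-n}.
\]
With oracle $A$, the program $p$ determines the true computation $z_i$, and hence $i$. Given also $d$, we can compute $t_i$ and $n$, and then only two candidates for $\Omega_n$ remain. Thus
\[
K^A(\Omega_n)\le\abs{p}+2\log d+O(1).
\]
But (ii) gives $K^A(\Omega_n)\ge\abs{p}+d-O(1)$. Both constants are independent of $p$ and $d$, so this is impossible for large $d$.

Fix such a $d$. Every round ends, and so every true computation receives its credit. By the coding theorem,
\[
K(s)\le h(K^A(s)+d)+O(1).
\]
Applying $f$ to both sides gives (i).
\end{proof}

\begin{corollary}\label{dimension}
For every $A\subseteq\N$,
\[
1-\frac{1}{q(A)}=\rho(A)=\min\{\dim^A(\alpha)\mid\alpha\text{ is random}\}.
\]
If $A$ is r.e., this number equals $\dim^A(\Omega)$.
\end{corollary}

\begin{proof}
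The first equality is Corollary~\ref{critical}. Every random $\alpha$ has $\dim^A(\alpha)\ge\rho(A)$, by the definition of $\rho$. Fix a nonempty $\Pi^0_1$ class $P_0$ of random sequences. For each rational $T\in(\rho(A),1]$, Theorem~\ref{partial} gives a meager subset of $P_0$. Any $\alpha\in P_0$ outside their union has $\dim^A(\alpha)\le\rho(A)$. For the last claim, use Theorem~\ref{omega} with $f(n)=\lfloor Tn\rfloor$ for rational $T\in(0,1]$.
\end{proof}

The last claim does not hold for all oracles. For almost every $A$, the number $\Omega$ is random relative to $A$ by van Lambalgen's theorem (see \cite{DH10}), whereas the prefixes of $A$ show that $\rho(A)=0$.

The critical order also has a description which mentions neither probability nor complexity. Say that $A$ is \textit{jump traceable with exponent $e\ge0$} if, for every partial $A$-recursive function $\psi$ on $\N^+$, there are uniformly r.e.\ sets $V_n$ of size $O(n^e)$ such that $\psi(n)\in V_n$ whenever $\psi(n)$ is defined. Let $e(A)$ be the infimum of these $e$, or $\infty$ if there are none. The link between traces and complexity goes back to \cite{FNS08}, and it is shown in \cite{LMNTW14} that $\rho(A)=1$ implies $e(A)=0$.

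\begin{theorem}\label{trace}
For every $A\subseteq\N$, $e(A)=1/\rho(A)-1$. Equivalently, $q(A)=1+1/e(A)$.
\end{theorem}

\begin{proof}
Suppose that $A$ is jump traceable with exponent $e$. Let $\psi(n)$ be the output of $U^A$ on the $n$th string. If $K^A(s)=k$, then $s$ belongs to $\bigcup_{n\le2^{k+1}}V_n$. This set has size $O(2^{(1+e)k})$ and is r.e.\ uniformly in $k$. Hence $K(s)\le(1+e)k+O(\log(k+1))$, and $\rho(A)\ge1/(1+e)$.

Conversely, let $0<T<\rho(A)$, and let $\psi$ be partial $A$-recursive. If $y=\psi(n)$, then
\[
TK(n,y)\le K^A(n,y)+O(1)\le K(n)+O(1).
\]
By \eqref{sym}, $K(y\mid n,K(n))\le(1/T-1)K(n)+O(1)$. Let $e>1/T-1$ be rational. Specifying $K(n)$ takes $o(\log n)$ bits, so \eqref{Kn} gives $c\in\N$ with $K(y\mid n)\le e\log n+c$. Take $V_n$ to be the set of all $y$ satisfying this inequality.
\end{proof}

\section{The range of the critical order}

We now determine which critical orders occur. The two constructions in this section use costs in the sense of Section~\ref{stages}, a method which goes back to Ku\v{c}era and Terwijn \cite{KT99}. Both use movable \textit{markers} $x_1<x_2<\dotsb$, initially $x_i=i$. To \textit{lift the markers from $i$ on} at stage $t$ is to add to all $x_j$ with $j\ge i$ one number larger than $t$ and than everything enumerated so far. We only enumerate the position of a marker, and lift that marker at once. Hence the current position of a marker has never been enumerated. After a lift from $i$ on, no computation which was alive at that stage ever contributes again to the cost of an $x_j$ with $j\ge i$.

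\begin{lemma}\label{construct}
Let $k_i\le l_i$ $(i\in\N^+)$ be recursive sequences of integers with $k_1\ge2$ and
\begin{equation}\label{growth}
\log k_{i+1}\ge\sum_{j\le i}(l_j+1).
\end{equation}
Let $J\subseteq\N^+$ be infinite with r.e.\ complement. Put $d_i=l_i-k_i$ for $i\in J$, and $d_i=0$ otherwise. Then there is an r.e.\ set $A$ with the following properties.
\begin{enumerate}
\item For each $i\in J$ there is $y_i$ with $K(y_i)\ge l_i$ and $K^A(y_i)\le k_i+O(\log k_i)$.
\item If $k_i\le K^A(s)<k_{i+1}$, then
\[
K(s)\le K^A(s)+d_i+O(\log k_i).
\]
\item $\rho(A)=\liminf_{i\in J}k_i/l_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
At stage $t$, an index $i\le t$ \textit{requires attention} if one of the following holds.
\begin{itemize}
\item[(a)] The cost of $x_i$ exceeds $2^{-k_i}$.
\item[(b)] Case (a) fails, $i$ has not yet been enumerated out of $J$, and a $U$-program for $x_i$ of length less than $l_i$ has been found.
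\end{itemize}
The least such $i$, if there is one, \textit{acts}. In case (b) it enumerates $x_i$ into $A$. In both cases it lifts the markers from $i$ on.

Let $N_i$ be the total number of actions of the indices $1,\dots,i$, with $N_0=0$. The index $i$ acts by (b) fewer than $2^{l_i}$ times, since each such action uses a new number of complexity less than $l_i$. Consider a period in which no smaller index acts. The computations counted at an action of $i$ by (a) stay alive throughout the rest of this period, and are not counted by $i$ again. Their weight exceeds $2^{-k_i}$, so the period contains fewer than $2^{k_i}$ such actions. Therefore
\[
N_i+1\le(N_{i-1}+1)2^{k_i}+2^{l_i}\le(N_{i-1}+1)2^{l_i+1}.
\]
By \eqref{growth}, $N_{i-1}+1\le k_i$ and $i\le k_i$. In particular, each marker $x_i$ reaches a final position $y_i$, and $y_i\notin A$.

(i) Let $i\in J$. Then $K(y_i)\ge l_i$, since otherwise $i$ would require attention at all large stages. Let $a$ be the number of stages at which a smaller index acts or $i$ acts by (a). The count above gives $a<k_i2^{k_i}$. Given $i$ and $a$, run the construction until these $a$ stages have passed. From then on, $x_i$ moves only when its position enters $A$. So $y_i$ is the first position outside $A$ which it occupies from then on, and the oracle $A$ can recognize it. Describing $i$ and $a$ takes $k_i+O(\log k_i)$ bits.

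(ii) Let $u$ encode $i$, $N_{i-1}$, and whether $i\in J$. Then $K(u)=O(\log k_i)$. From $u$ we can compute a stage from which no smaller index acts, and by which $i$ has left $J$ if $i\notin J$. Enumerate the computations with $\abs{p}<k_{i+1}$ which are alive at this stage or later. No index $j>i$ kills any of them, because each has weight greater than $2^{-k_j}$. So each is true or is killed by $i$, and the latter is possible only if $i\in J$. The index $i$ kills weight at most $2^{l_i-k_i}$ in all. The enumerated computations thus have total weight at most $2^{d_i+1}$.

For each enumerated $(p,s,\tau)$, add $2^{-\abs{p}-d_i-1}$ to $r_u(s)$. For arbitrary $u$, follow the same instructions, but stop before the total exceeds $1$. This gives uniformly lower-computable semi-measures. For the correct $u$, every true computation with $\abs{p}<k_{i+1}$ is enumerated, so \eqref{coding} gives (ii).

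(iii) The strings $y_i$ give the inequality $\le$. By (ii), for $k_i\le K^A(s)<k_{i+1}$,
\[
\frac{K(s)}{K^A(s)}\le1+\frac{d_i}{k_i}+O\!\left(\frac{\log k_i}{k_i}\right).
\]
Here $1+d_i/k_i$ is $l_i/k_i$ for $i\in J$ and is $1$ otherwise. This gives the inequality $\ge$.
\end{proof}

In each application we give $l_i$ as a recursive function of $i$ and $k_i$, take $k_1$ large, and define $k_{i+1}$ by equality in \eqref{growth}.

\begin{theorem}\label{range}
Let $T\in[0,1]$.
\begin{enumerate}
\item There is an r.e.\ set $A$ with $\rho(A)=T$ if and only if $T$ is left-computable relative to $\emptyset''$.
\item There is a set $A$ with $\rho(A)=T$.
\end{enumerate}
In particular, every element of $[1,\infty]$ is a critical order.
\end{theorem}

\begin{proof}
(i) Let $A$ be r.e., and let $a\ge0$ be rational. Then $a<\rho(A)$ if and only if there are a rational $b>a$ and $c\in\N$ such that every computation $(p,s,\tau)$ which is ever alive is eventually killed or satisfies $bK(s)\le\abs{p}+c$. This condition is $\Sigma^0_3$, and hence r.e.\ in $\emptyset''$.

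Conversely, a real which is left-computable relative to $\emptyset''$ is the lower limit of a $\emptyset'$-recursive sequence of rationals \cite{ZW01}. By the limit lemma we may therefore write $T=\liminf_j\lim_tb(j,t)$, where $b$ is recursive, rational-valued, and eventually constant in $t$ for each $j$. Truncating $b(j,t)$ to the interval $[1/(j+1),1]$ does not change $T$. Let $i\in\N^+$ range effectively over the pairs $(j,t)\in\N^2$, and put $l_i=\lceil k_i/b(j,t)\rceil$. Put $i\in J$ if $t$ is the least stage from which $b(j,\cdot)$ is constant. The complement of $J$ is r.e., and $J$ contains exactly one pair for each $j$. Since $k_i/l_i$ differs from $b(j,t)$ by at most $1/k_i$, Lemma~\ref{construct} (iii) gives $\rho(A)=T$.

(ii) By \cite{LMNTW14}, there is a nonempty $\Pi^0_1$ class without isolated points all of whose members $B$ satisfy $K^B(s)/K(s)\to1$. The oracle $\emptyset'$ can recognize its branching nodes. Choose a member $B$ by following the binary digits of $T$ at these nodes. Then $T$ is computable from $B'$, so it is the limit of a $B$-recursive sequence of rationals $b_i\in(0,1]$. The proof of Lemma~\ref{construct} relativizes to $B$. With $J=\N^+$ and $l_i=\lceil k_i/b_i\rceil$, it gives a set $W$ with
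\[
\liminf_sK^{B\oplus W}(s)/K^B(s)=T.
\]
Take $A=B\oplus W$.
\end{proof}

At the critical order itself, either behavior is possible.

\begin{theorem}\label{endpoint}
Let $q_0\ge1$ be computable. Each of the intervals $(0,q_0)$ and $(0,q_0]$ is, for some r.e.\ set $A$, the set of orders $q$ at which $D_q(m^A\|m)$ converges.
\end{theorem}

\begin{proof}
First let $q_0>1$, and put $T=1-1/q_0$. Apply Lemma~\ref{construct} with $J=\N^+$ and
\[
l_i=\lfloor k_i/T\rfloor\pm\lfloor\sqrt{k_i}\rfloor.
\]
With either sign, $q(A)=q_0$. With the plus sign, $K^A(y_i)-TK(y_i)\to-\infty$, so $D_{q_0}(m^A\|m)$ diverges by Corollary~\ref{critical} (i). With the minus sign, for $n=K^A(s)\in[k_i,k_{i+1})$ we have
\begin{align*}
TK(s)&\le n-(1-T)(n-k_i)-T\sqrt{k_i}+O(\log k_i)\\
&\le n-\min\{T,1-T\}\sqrt{n}+O(\log n).
\end{align*}
So $D_{q_0}(m^A\|m)$ converges by Corollary~\ref{critical} (ii).

Now let $q_0=1$. The choice $J=\N^+$ and $l_i=k_i^2$ gives $\rho(A)=0$ and $K(s)=O(K^A(s)^2)$. By Theorem~\ref{shannon} (ii), the set of convergence is $(0,1]$. For $A=\emptyset'$, the strings $s=\Omega_{2^n}$ have $K^A(s)=O(\log n)$ and $K(s)\ge2^n-O(1)$. By Theorem~\ref{shannon} (i), the set of convergence is $(0,1)$.
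\end{proof}

The oracles with $m^A/m$ bounded are closed under join. One might expect a H\"older-type inequality which bounds $q(A\oplus B)$ from below in terms of $q(A)$ and $q(B)$, at least for r.e.\ sets. Theorem~\ref{join} shows that there is no nontrivial bound of this kind. Its coding of the halting problem is of the type used by Bickford and Mills for superlow sets (see \cite{N09}).

\begin{theorem}\label{join}
Let $g\colon\N\to\N$ be total recursive, nondecreasing, and unbounded. There are r.e.\ sets $A$ and $B$ such that $A\oplus B$ computes $\emptyset'$ and, for both $Y=A$ and $Y=B$,
\[
K(s)\le K^Y(s)+g(K^Y(s))+O(1).
\]
In particular, there are r.e.\ sets with $q(A)=q(B)=\infty$ and $q(A\oplus B)=1$.
\end{theorem}

\begin{proof}
Choose a recursive sequence $k_i$ with $k_0=0$ and $g(k_i)\ge2i$. Enumerate $\emptyset'$, regarded as a subset of $\N^+$, without repetition as $h_0,h_1,\dotsc$. We use one sequence of markers for both sets, and regard computations for $A$ and for $B$ as distinct. Each $x_i$ has a cost for $A$ and a cost for $B$. Let $c_i$ be the smaller of the two. At any stage, $c_i$ is nonincreasing in $i$.

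At stage $t$, the least $i\ge1$ with $c_i>2^{-k_i}$ or $i=h_t$ acts. It enumerates $x_i$ into the set for which its cost is smaller, choosing $A$ in case of a tie, and lifts the markers from $i$ on. We say that it \textit{protects} the computations counted in the cost for the other set.

Let $W_i$ be the total weight killed by $i$. Each action protects at least as much weight as it kills. A computation is protected by $i$ at most once, and afterwards only an index smaller than $i$ can kill it. If it is never killed, it is true. The true computations for the two sets have total weight at most $2$, so
\[
W_i\le2+\sum_{j<i}W_j,
\]
and by induction $W_i\le2^i$. Every action of $i$, with at most one exception, kills weight greater than $2^{-k_i}$. Hence each index acts finitely often, and each marker settles.

When $i\ge2$ acts, its minimality gives $c_i\le c_{i-1}\le2^{-k_{i-1}}$. So every computation $(p,s,\tau)$ killed by $i$ has $\abs{p}\ge k_{i-1}$, and this is trivial for $i=1$. Summing over all computations which are ever alive, we get
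\[
\sum2^{-\abs{p}-g(\abs{p})}\le2+\sum_{i\ge1}2^i\,4^{-(i-1)}<\infty.
\]
These computations form an r.e.\ set which contains all true ones. The coding theorem now gives the bound on $K(s)$.

To decide whether $i\in\emptyset'$, use $A\oplus B$ to find a stage $t$ such that $A[t]$ and $B[t]$ are correct up to and including the current position of $x_i$. Such a stage exists because $x_i$ settles. No index $j\le i$ acts at stage $t$ or later, since the first such action would enumerate a new number $x_j\le x_i$. Thus $i\in\emptyset'$ if and only if $i\in\{h_0,\dots,h_{t-1}\}$.

For the last claim, take $g(n)=\lfloor\sqrt{n}\rfloor$. Then $\rho(A)=\rho(B)=1$. Since $A\oplus B$ computes $\Omega$, we have $\rho(A\oplus B)=0$.
\end{proof}

\section{The self-information of an oracle}

Levin's \textit{mutual information} of $A,B\subseteq\N$ \cite{L74,HW12} is
\[
I(A:B)=\log\sum_{s,t\in\X}f_A(s)f_B(t)\,2^{-K(s,t)},
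\]
where $f_A(s)=2^{K(s)-K^A(s)}$. On the diagonal it reduces to the relative power sum of order $2$.

\begin{theorem}\label{levin}
Let $A,B\subseteq\N$.
\begin{enumerate}
\item $I(A:A)=\log Z_2(A)+O(1)$. Hence, up to additive constants independent of $A$, $I(A:A)$ lies between
\[
\sup_s\{K(s)-2K^A(s)\}
\]
and
\[
\sup_s\{K(s)-2K^A(s)+4\log K^A(s)\}.
\]
\item If $\rho(A)+\rho(B)>1$, then $I(A:B)<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the coding theorem, $\sum_t2^{-K(s,t)}=O(2^{-K(s)})$, and likewise for the sum over $s$. Also $Z_q(A)=\sum_sf_A(s)^q2^{-K(s)}$. For $q,q'>1$ with $1/q+1/q'=1$, H\"older's inequality with the weights $2^{-K(s,t)}$ therefore gives
\begin{equation}\label{holder}
2^{I(A:B)}\le O(1)\,Z_q(A)^{1/q}Z_{q'}(B)^{1/q'}.
\end{equation}

(i) The upper bound for $I(A:A)$ is \eqref{holder} with $q=q'=2$. For the lower bound, keep only the terms with $s=t$ and use $K(s,s)=K(s)+O(1)$. The remaining claim is Theorem~\ref{power}.

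(ii) Choose $T\in(0,1)$ with $1-\rho(B)<T<\rho(A)$, and put $q=1/(1-T)$ and $q'=1/T$. Both factors in \eqref{holder} are finite by Corollary~\ref{critical}.
\end{proof}

\begin{corollary}\label{self}
Let $A\subseteq\N$.
\begin{enumerate}
\item $A$ has finite self-information if $\rho(A)>1/2$, and does not if $\rho(A)<1/2$. Both cases occur among r.e.\ sets with $\rho(A)=1/2$. For r.e.\ sets, $\rho(A)$ may be replaced here by $\dim^A(\Omega)$.
\item $A$ is low for dimension if and only if $D_q(m^A\|m)$ converges for every $q>0$.
\item Lowness for dimension implies finite self-information. Some r.e.\ set has finite self-information and is not low for dimension.
\item Neither property is preserved under joins of r.e.\ sets.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem~\ref{levin} (i), Corollaries~\ref{critical} and~\ref{dimension}, and Theorem~\ref{endpoint} with $q_0=2$. Lowness for dimension is equivalent to $\rho(A)=1$, by \cite{LMNTW14}, so Corollary~\ref{critical} gives (ii). Part (iii) follows from (i), using an r.e.\ set with $\rho(A)=2/3$ from Theorem~\ref{range}. Part (iv) follows from Theorem~\ref{join}.
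\end{proof}

For sets which need not be r.e., the failure of finite self-information to be preserved under joins goes back to Herbert \cite{H13}.

\section{Conclusion}

The order at which the Tsallis relative entropy of $m^A$ with respect to $m$ begins to diverge determines three other quantities: the best ratio by which $A$ shortens programs, the least degree of randomness which a random sequence keeps relative to $A$, and the exponent of jump traceability of $A$. On this scale, finite self-information is convergence at order $2$, and lowness for dimension is convergence at all finite orders.

At a critical order $q\in(1,\infty)$, the necessary and the sufficient condition of Corollary~\ref{critical} differ by the term $2\log K^A(s)$. We have not determined the smallest term which can replace it. We also leave open whether Theorem~\ref{partial} holds for noncomputable $T$.

\begin{thebibliography}{99}

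\bibitem{BL19}
G. Barmpalias and A. Lewis-Pye, ``Compression of data streams down to their information content,'' \textit{IEEE Trans. Inform. Theory}, vol.~65, pp.~4471--4485, 2019.

\bibitem{C75}
G. J. Chaitin, ``A theory of program size formally identical to information theory,'' \textit{J. Assoc. Comput. Mach.}, vol.~22, pp.~329--340, 1975.

\bibitem{DH10}
R. G. Downey and D. R. Hirschfeldt, \textit{Algorithmic Randomness and Complexity}. Springer, 2010.

\bibitem{FNS08}
S. Figueira, A. Nies, and F. Stephan, ``Lowness properties and approximations of the jump,'' \textit{Ann. Pure Appl. Logic}, vol.~152, pp.~51--66, 2008.

\bibitem{H13}
I. Herbert, ``A perfect set of reals with finite self-information,'' \textit{J. Symbolic Logic}, vol.~78, pp.~1229--1246, 2013.

\bibitem{HNS07}
D. R. Hirschfeldt, A. Nies, and F. Stephan, ``Using random sets as oracles,'' \textit{J. London Math. Soc.}, vol.~75, pp.~610--622, 2007.

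\bibitem{HW12}
D. R. Hirschfeldt and R. Weber, ``Finite self-information,'' \textit{Computability}, vol.~1, pp.~85--98, 2012.

\bibitem{KH07}
B. Kjos-Hanssen, ``Low for random reals and positive-measure domination,'' \textit{Proc. Amer. Math. Soc.}, vol.~135, pp.~3703--3709, 2007.

\bibitem{KS01}
A. Ku\v{c}era and T. A. Slaman, ``Randomness and recursive enumerability,'' \textit{SIAM J. Comput.}, vol.~31, pp.~199--211, 2001.

\bibitem{KT99}
A. Ku\v{c}era and S. A. Terwijn, ``Lowness for the class of random sets,'' \textit{J. Symbolic Logic}, vol.~64, pp.~1396--1402, 1999.

\bibitem{LMNTW14}
S. Lempp, J. S. Miller, K. M. Ng, D. D. Turetsky, and R. Weber, ``Lowness for effective Hausdorff dimension,'' \textit{J. Math. Logic}, vol.~14, 1450011, 2014.

\bibitem{L74}
L. A. Levin, ``Laws of information conservation (nongrowth) and aspects of the foundation of probability theory,'' \textit{Problems Inform. Transmission}, vol.~10, pp.~206--210, 1974.

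\bibitem{N05}
A. Nies, ``Lowness properties and randomness,'' \textit{Adv. Math.}, vol.~197, pp.~274--305, 2005.

\bibitem{N09}
A. Nies, \textit{Computability and Randomness}. Oxford University Press, 2009.

\bibitem{T02}
K. Tadaki, ``A generalization of Chaitin's halting probability $\Omega$ and halting self-similar sets,'' \textit{Hokkaido Math. J.}, vol.~31, pp.~219--253, 2002.

\bibitem{T08}
K. Tadaki, ``The Tsallis entropy and the Shannon entropy of a universal probability,'' in \textit{Proc. IEEE Int. Symp. Information Theory}, 2008; arXiv:0805.0154.

\bibitem{TSMA09}
A. Teixeira, A. Souto, A. Matos, and L. Antunes, ``Entropy measures vs. algorithmic information,'' arXiv:0901.2903, 2009.

\bibitem{Ts98}
C. Tsallis, ``Generalized entropy-based criterion for consistent testing,'' \textit{Phys. Rev. E}, vol.~58, pp.~1442--1445, 1998.

\bibitem{VS17}
N. Vereshchagin and A. Shen, ``Algorithmic statistics: forty years later,'' in \textit{Computability and Complexity}, Lecture Notes in Computer Science, vol.~10010. Springer, 2017.

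\bibitem{ZW01}
X. Zheng and K. Weihrauch, ``The arithmetical hierarchy of real numbers,'' \textit{Math. Logic Quart.}, vol.~47, pp.~51--65, 2001.

\end{thebibliography}

\end{document}
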